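# The Capacity of a Memoryless Source for Non-interactive Authentication of Very Long Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice, Bob and Eve hold $n$ independent samples of finite random variables $X$, $Y$ and $Z$, and Alice wants to authenticate messages to Bob without interaction. We determine how many messages she can authenticate when their length is larger than every quasi-polynomial in $n$, but subexponential. For error and forging probabilities $2^{-\lambda}$, where $\lambda\to\infty$ and $\lambda=o(n)$, the answer is $(C_a+o(1))n/\lambda$. Here $C_a$ is the one-way secret-key capacity against active adversaries. We also prove that one-time MACs with exponentially small forging probability exist for messages of more than quasi-polynomial length if and only if $C_a>0$. The length condition is nearly sharp: we give sources with $C_a=0$ that have such MACs for every polynomial length. The converse rests on a new structure theorem for the output of a memoryless channel with an arbitrary input distribution.

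## I. Introduction

Message authentication allows Bob to check that a message comes from Alice. With a uniform shared key of $k$ bits its cost is well understood. Authenticating $q$ messages with forging probability $2^{-\lambda}$ requires $(q+1)\lambda\le k$ [17], [12], and universal hashing nearly meets this bound [19]. In the *source model* of Maurer [10] and Ahlswede and Csiszár [1] there is no shared key. Alice, Bob and Eve instead hold $n$ independent samples of a public distribution $P_{XYZ}$. We ask what takes the place of $k$ in this model.

*Adversaries.* Against a passive Eve, one message from Alice establishes a key at a rate $C_p$ that was determined in [1]. An active Eve can also replace Alice's message. Maurer [11] showed that she then defeats every protocol if $X$ is *simulatable* from $Z$. We write $C_a=0$ in that case, and $C_a=C_p$ otherwise.

*Constructions.* Panja, Jiang and Safavi-Naini [16] defined message authentication codes (MACs) that are keyed directly by correlated samples. They constructed one for $X=Y$, and used it to design a one-way secret key agreement (OW-SKA) against active adversaries. Such MACs can exist where OW-SKA is impossible. Maurer's MAC [11], [13] authenticates $\Theta(n)$ bits with exponentially small forging probability whenever $X$ is not simulatable, even if $C_p=0$. So using the samples directly can be better than first extracting a key.

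### Our Work

We show that this advantage disappears for very long messages. Call a message length $L=L(n)$ *long* if, for every constant $c$, we have $L\ge2^{(\log n)^c}$ for all large $n$. An example is $L=2^{n^{0.01}}$. All sources below are finite and memoryless, and all MACs are non-interactive.

1) We prove that a MAC for $q$ long messages, with correctness error $\epsilon$ and forging probability $2^{-\lambda}$, where $1\le q,\lambda\le n^2$, satisfies
$$(q+1)\big((1-\epsilon)\lambda-2\big)\le nC_a+o(n)$$
(Theorem 3). Tags may have any length, and Alice may be randomized and stateful. In particular, exponentially secure one-time MACs for long messages exist exactly when $C_a>0$ (Corollary 2). Thus [16] uses a MAC to obtain key agreement, and for long messages the two tasks need the same sources.

2) Extracting a key and then hashing meets the bound when $\lambda\to\infty$, $\lambda=o(n)$ and $\log L=o(n)$. This determines the number of long messages that any source can authenticate in that range (Corollary 1).

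3) We show that the bound fails for every polynomial length. There are erasure sources with $C_a=0$ that have exponentially secure one-time MACs for $n^D$ bits, for every constant $D$ (Theorem 4).

The main tool is Theorem 2. Let an arbitrary variable $\Theta$ select the input distribution of a memoryless channel. Then $\Theta$ and the output have a summary of quasi-polynomial length that explains almost all of their dependence and reveals almost nothing about the channel noise. Eve forges by choosing another message and tag with the same summary.

### A. Related work

Lai, El Gamal and Poor [8] studied authentication with a key over noisy channels, and with correlated sequences. Jiang [7] and Tu and Lai [18] studied keyless authentication in which Alice transmits over a noisy channel. Gemmell and Naor [5] studied how the key length depends on the message length, and showed that interaction helps. Our attacks are analysed by Maurer's hypothesis testing method [12]. We compare with the bound that this method gives on its own in Section IV-D.

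The proof of Theorem 2 borrows two ideas. Extrapolating a bounded analytic function of a noise parameter is used in population recovery [14], [4]. Perturbing an erasure probability to make conditional distributions stable is used by Montanari [15]. To our knowledge Theorems 2–4 are new. Theorem 1 combines known components.

**Organization.** Section II gives background. Section III gives the construction, and Section IV proves its optimality. Section V treats polynomial lengths, and Section VI lists what remains open.

## II. Preliminaries

Random variables (RVs) are written in capitals, and vectors of samples in boldface. All RVs outside Section V take finitely many values. Logarithms are to base 2, $h$ is the binary entropy function, and $D(\cdot\|\cdot)$ is relative entropy. We write $A-B-C$ for a Markov chain, and $s_{-i}$ for the string $s$ without its $i$th coordinate. A *$\beta$-erasure* of a string replaces each coordinate by $*$ with probability $\beta$, independently of everything else.

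**Lemma 1.** *The following hold.*

*(i) If $P(E)\ge1-\epsilon$ and $Q(E)\le b\le1$, then $D(P\|Q)\ge(1-\epsilon)\log(1/b)-1$.*

*(ii) Let $W$ have independent coordinates given an RV $R$, with $*$ not in its alphabet, and let $S$ be a $\beta$-erasure of $W$. Then $I(V;S|R)\le(1-\beta)I(V;W|R)$ for every $V$.*

*(iii) (Marton [9].) If $Q$ is a product distribution on $n$ coordinates, then any $P$ can be coupled with $Q$ so that the expected fraction of differing coordinates is at most $\sqrt{D(P\|Q)/n}$.*

*Proof.* Part (i) is data processing for the indicator of $E$. For (ii), independence gives $I(V;W_A|R)\le\sum_{i\in A}I(V,W_{<i};W_i|R)$ for every set $A$, with equality for $A=[n]$. Average over the set of unerased coordinates. ∎

### A. One-way key agreement and MACs

**Definition 1** (One-way capacities [1], [11]). Let
$$C_p=\sup_{(A,B)-X-(Y,Z)}\big[I(A;Y|B)-I(A;Z|B)\big].$$
We call $X$ *simulatable* if some channel applied to $Z$ produces $\hat X$ such that $(\hat X,Y)$ has the distribution of $(X,Y)$. Put $C_a=0$ if $X$ is simulatable, and $C_a=C_p$ otherwise.

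**Definition 2** (MAC in the correlated randomness setting). In an $(n,L,q,\epsilon,\delta)$-MAC, Alice holds $\mathbf X$ and receives messages $m_1,\dots,m_q\in\{0,1\}^L$ one at a time. She answers $m_j$ with a tag $t_j$, and may use private coins and state. Bob accepts or rejects a pair $(m,t)$ as a function of $(\mathbf Y,m,t)$. We require:

- *Correctness.* For all $m_1,\dots,m_q$ and each $j$, Bob accepts $(m_j,t_j)$ with probability at least $1-\epsilon$.
- *Unforgeability.* Eve holds $\mathbf Z$, obtains tags for at most $q$ adaptively chosen messages, and outputs one pair $(m',t')$. The probability that $m'$ is new and Bob accepts is at most $\delta$.

A MAC in the sense of [16, Definition 5] satisfies this definition with $q=1$ and $\epsilon=0$, so our converse applies to it.

We use two known results.

**Lemma 2** ([1], [3, Ch. 17], [6]). *For $0<R<C_p$ there is a one-way protocol on $n$ samples, with a message of $O(n)$ bits, that gives Alice and Bob keys of $\lfloor Rn\rfloor$ bits. The keys differ with probability $2^{-\Omega(n)}$. Alice's key is $2^{-\Omega(n)}$-close to uniform given $\mathbf Z$ and the message.*

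In this protocol Alice generates $(A_i,B_i)$ from each $X_i$, sends $\mathbf B$ and a hash of $\mathbf A$, and extracts the key from $\mathbf A$ by leftover hashing.

**Lemma 3** ([11], [13]). *If $X$ is not simulatable, there is $\kappa>0$ such that an $(n,\lfloor\kappa n\rfloor,1,2^{-\kappa n},2^{-\kappa n})$-MAC exists for all large $n$.*

A proof is recalled in the Appendix. We also need the converse of [1] under an approximate Markov condition.

**Lemma 4.** *Suppose $I(A,U;\mathbf Y,\mathbf Z|\mathbf X)\le\xi n$ with $\xi\le1/4$. Then*
$$I(A;\mathbf Y|U)-I(A;\mathbf Z|U)\le n\big(C_p+\omega(\xi)\big),$$
*where $\omega(\xi)=2h(\sqrt\xi)+\sqrt\xi\log(|\mathcal Y||\mathcal Z|)$.*

*Proof.* Apply Lemma 1(iii) conditionally on $(A,U,\mathbf X)$, and use concavity of the square root. This gives $(\mathbf Y',\mathbf Z')$ with conditional distribution $P^n_{YZ|X}$ that differs from $(\mathbf Y,\mathbf Z)$ in at most $\sqrt\xi\,n$ coordinates on average. By Fano's inequality in each coordinate,
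$$H(\mathbf Y|\mathbf Y')+H(\mathbf Z'|\mathbf Z)\le n\omega(\xi).$$
So replacing $(\mathbf Y,\mathbf Z)$ by $(\mathbf Y',\mathbf Z')$ decreases the difference in the lemma by at most $n\omega(\xi)$.

With $B_i=(U,Y'_{<i},Z'_{>i})$, the Csiszár sum identity [3] gives
$$I(A;\mathbf Y'|U)-I(A;\mathbf Z'|U)=\sum_i\big[I(A;Y'_i|B_i)-I(A;Z'_i|B_i)\big].$$
Since $(A,B_i)-X_i-(Y_i',Z_i')$, each term is at most $C_p$. ∎

## III. Design and analysis of a MAC for long messages

### A. The construction

We first recall the Wegman–Carter MAC [19] for $q$ messages of $L$ bits, with parameter $\tau$. Let $w=\tau+\lceil\log L\rceil$. The key consists of $a,b\in GF(2^w)$ and $r_1,\dots,r_q\in\{0,1\}^\tau$, and has $(q+2)\tau+2\lceil\log L\rceil$ bits. If the $j$th message has bits $m(1),\dots,m(L)$, its tag is
$$\Big(j,\ \big[b\textstyle\sum_{i}m(i)a^i\big]_{1\cdots\tau}\oplus r_j\Big),$$
where $[\cdot]_{1\cdots\tau}$ takes the first $\tau$ bits. The tags are independent of $(a,b)$. A forgery therefore succeeds with probability at most $L2^{-w}+2^{-\tau}\le2^{1-\tau}$.

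**Construction 1.** Divide the samples into three segments, the first two of sizes $\lfloor\gamma_1n\rfloor$ and $\lfloor\gamma_2n\rfloor$. Alice performs steps 1–3 once, and step 4 for every message.

1. Run the protocol of Lemma 2 on segments 2 and 3, obtaining keys $k_2,k_3$ and protocol messages $c_2,c_3$.
2. Compute the tag $u_1$ of $c_2$ with the MAC of Lemma 3 on segment 1.
3. Compute a one-time Wegman–Carter tag $u_2$ of $c_3$ under $k_2$.
4. Output $(c_2,u_1,c_3,u_2)$ and the Wegman–Carter tag of the message under $k_3$, with $\tau=\lambda+2$.

Bob checks $u_1$, recovers $k_2$, checks $u_2$, recovers $k_3$, and checks the last tag.

This is Maurer's bootstrapping idea [11], carried out in a single transmission. The string $(c_2,u_1,c_3,u_2)$ is by itself an OW-SKA against active adversaries, with rate approaching $C_a$.

### B. Security

**Theorem 1** (Achievability). *Let $0<\eta<C_a$. There is $\gamma>0$ such that the following holds for all large $n$. If the positive integers $L,q,\lambda$ satisfy $\lambda\le\gamma n$ and*
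$$(q+2)(\lambda+2)+2\lceil\log L\rceil\le n(C_a-\eta),$$
*then Construction 1 gives an $(n,L,q,2^{-\gamma n},2^{-\lambda})$-MAC.*

*Proof.* Choose $\gamma_1$ and then $\gamma_2$ so small that $k_3$ can have $n(C_a-\eta)$ bits and $c_2$ is short enough for Lemma 3. The key $k_2$ has $\Omega(n)$ bits and $c_3$ has $O(n)$ bits, so step 3 can use a parameter $\tau=\Omega(n)$. Correctness follows from Lemmas 2 and 3.

The segments are independent. Hence a forgery that changes $c_2$ is accepted with probability $2^{-\Omega(n)}$, by Lemma 3.

Suppose a forgery keeps $c_2$. At a cost of $2^{-\Omega(n)}$, we may replace both copies of $k_2$ by one uniform key that is independent of $c_2$, $\mathbf Z$ and the other segments. A change of $c_3$ is then accepted with probability $2^{-\Omega(n)}$.

If the forgery also keeps $c_3$, we make the same replacement for $k_3$. A new message is then accepted with probability at most $2^{-\lambda-1}$. The total is $2^{-\lambda-1}+2^{-\Omega(n)}$, which is at most $2^{-\lambda}$ for small $\gamma$. ∎

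## IV. Optimality of Construction 1

Sections IV-A and IV-B prove the structure theorem. Section IV-C turns it into forging attacks.

### A. Extrapolating smoothed functions

Fix a finite alphabet $\Sigma$ containing $*$, and $0<\beta\le1/2$. For $\varphi:\Sigma^n\to[0,1]$, let $N\varphi(s)$ be the expectation of $\varphi$ at a $\beta$-erasure of $s$.

We call random strings $S,S'\in\Sigma^n$ *twins* if, conditionally on some RV, they are independent samples of the same product distribution. Let $S[A\leftarrow S']$ denote $S$ with the coordinates in $A$ copied from $S'$. The next lemma computes $N\varphi(S')$ from values near $S$, although $S'$ may be far from $S$.

**Lemma 5.** *Let $\zeta_0=\sqrt{1-\beta^2}$, $n\ge3$ and $d\ge1$. There are real weights $(w_A)_{|A|\le d}$, depending only on $n,d,\beta$, with $\sum_A|w_A|\le12n^d$, such that for all twins $S,S'$ and all $\varphi:\Sigma^n\to[0,1]$,*
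$$\mathbb E\Big|N\varphi(S')-\sum_{|A|\le d}w_A\,N\varphi(S[A\leftarrow S'])\Big|\le\frac{\zeta_0^{\,d}}{1-\zeta_0}.$$

*Proof.* After conditioning, we may assume that $S,S'$ are independent with distribution $\prod_i\mu_i$. For complex $\alpha$ put
$$\psi(\alpha)=\sum_{A\subseteq[n]}\alpha^{|A|}(1-\alpha)^{n-|A|}N\varphi(S[A\leftarrow S']).$$
Then $\psi(1)=N\varphi(S')$. Also $\psi(\alpha)=(T_\alpha^{\otimes n}\varphi)(S,S')$, where
$$T_\alpha f(s,s')=\beta f(*)+(1-\beta)\big((1-\alpha)f(s)+\alpha f(s')\big).$$

Let $\nu_i=(1-\beta)\mu_i+\beta\delta_*$, where $\delta_*$ is the point mass at $*$. Under $\mu_i\times\mu_i$, the function $T_\alpha f$ has mean $\mathbb E_{\nu_i}f$ and variance
$$(1-\beta)^2\big(|\alpha|^2+|1-\alpha|^2\big)\mathrm{Var}_{\mu_i}f.$$
We have $\mathrm{Var}_{\nu_i}f\ge(1-\beta)\mathrm{Var}_{\mu_i}f$. So $T_\alpha$ is a contraction from $L^2(\nu_i)$ to $L^2(\mu_i\times\mu_i)$ whenever $|\alpha|^2+|1-\alpha|^2\le1/(1-\beta)$. This condition defines the disc
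$$|2\alpha-1|\le1/b,\qquad b=\sqrt{(1-\beta)/(1+\beta)}.$$
A tensor product of Hilbert space contractions is a contraction. Hence $\mathbb E|\psi(\alpha)|\le1$ on this disc.

The Möbius map
$$\alpha(\zeta)=\frac{(1-b^2)\zeta}{2b(1-b\zeta)}$$
satisfies $b(2\alpha-1)=(\zeta-b)/(1-b\zeta)$. It therefore maps the unit disc onto our disc, with $\alpha(0)=0$ and $\alpha(\zeta_0)=1$. Write $\psi(\alpha(\zeta))=\sum_jc_j\zeta^j$. Cauchy's formula on the unit circle gives $\mathbb E|c_j|\le1$, and so
$$\mathbb E\Big|\psi(1)-\sum_{j\le d}c_j\zeta_0^j\Big|\le\frac{\zeta_0^{\,d}}{1-\zeta_0}.$$

Let $w_A$ be the value at $\zeta_0$ of the degree-$d$ Taylor polynomial of $\alpha(\zeta)^{|A|}(1-\alpha(\zeta))^{n-|A|}$. It vanishes for $|A|>d$, and the sum in the lemma equals $\sum_{j\le d}c_j\zeta_0^j$.

Finally, $b^2\ge1/3$ gives $|\alpha(\zeta)|\le1/n$ on the circle $|\zeta|=1/n$. There $(|\alpha|+|1-\alpha|)^n\le e^2$. Cauchy's formula on this circle gives $\sum_A|w_A|\le e^2\sum_{j\le d}n^j\le12n^d$. ∎

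We now iterate along a path. Fix $k$ and put $D_j=\lceil\log^2n\rceil^{k-j}$ for $0\le j\le k$. The *table of $\varphi$ at $s$* lists $N\varphi$ at all strings within Hamming distance $D_0$ of $s$, rounded to multiples of $n^{-3D_0}$.

**Lemma 6.** *Fix $\Sigma,\beta,k$. For all large $n$ there are maps $G_0,\dots,G_k$, depending only on $n,\Sigma,\beta,k$, with the following property. Let $S_0,\dots,S_k$ be random strings in which every two consecutive strings are twins. Let $\varphi:\Sigma^n\to[0,1]$, and let $T$ be its table at $S_0$. Then for every $j$,*
$$\mathbb E\big|G_j(T,S_0,\dots,S_j)-N\varphi(S_j)\big|\le n^{-3}.$$

*Proof.* For an assignment $\pi$ of symbols to $|\pi|$ of the coordinates, let $s^\pi$ be $s$ overwritten by $\pi$. There is a $[0,1]$-valued function $\varphi_\pi$ with $N\varphi(s^\pi)=N\varphi_\pi(s)$ for all $s$. It is obtained by overwriting with a $\beta$-erasure of $\pi$ and averaging.

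For $|\pi|\le D_j$ we define an estimate $F_j(\pi)$ of $N\varphi(S_j^\pi)$. Read $F_0(\pi)$ from the table. For $j\ge1$ let $d=D_{j-1}-D_j$, and put
$$F_j(\pi)=\sum_{|A|\le d}w_AF_{j-1}(\pi_A).$$
Here $\pi_A$ extends $\pi$ by the values of $S_j$ on those coordinates of $A$ that $\pi$ leaves unassigned. Thus $|\pi_A|\le D_{j-1}$.

Let $e_j=\mathbb E\max_{|\pi|\le D_j}|F_j(\pi)-N\varphi(S_j^\pi)|$. The maximum is over at most $n^{2D_j}$ assignments. Applying Lemma 5 to each $\varphi_\pi$ gives
$$e_j\le12n^de_{j-1}+n^{2D_j}\zeta_0^{\,d}/(1-\zeta_0).$$

We claim that $e_j\le n^{-3D_j}$. This holds for $j=0$. By induction the first term above is at most $12n^{-2d}n^{-3D_j}$. Since $d\ge(\log^2n-1)D_j$, each of the two terms is at most $n^{-3D_j}/2$ for large $n$. This proves the claim. Take $G_j=F_j(\emptyset)$. ∎

### B. A short summary of a channel output

**Theorem 2** (Short summaries). *For every finite alphabet $\mathcal Z$ and every $\xi>0$ there are $c,n_0$ such that the following holds for $n\ge n_0$. Let $\Theta,\mathbf X,\mathbf Z$ be RVs such that $\mathbf Z\in\mathcal Z^n$ has independent coordinates given $(\Theta,\mathbf X)$. Then there is an RV $U$ of at most $2^{(\log n)^c}$ bits, with $U-(\Theta,\mathbf Z)-\mathbf X$, such that*
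$$I(\Theta;\mathbf Z|U)\le\xi n\qquad\text{and}\qquad I(U;\mathbf Z|\Theta,\mathbf X)\le\xi n.$$

Any two of the three requirements are easy to meet. The choice $U=\Theta$ may be too long, $U=\mathbf Z$ reveals the noise, and a constant $U$ explains nothing. We take a point reached from $\mathbf Z$ by many steps of a resampling chain, together with tables at that point. The length of the chain hides the noise, and the tables allow the chain to be retraced without knowing $\Theta$.

*Proof.* Let $\Sigma=\mathcal Z\cup\{\bot,*\}$ and $\Lambda=\log|\Sigma|$. Fix an integer $r\ge\max\{2,4\Lambda/\xi\}$, and put $\beta=r^{-3}$ and $k=r^4$.

*Choosing an erasure level.* Let $Z^{[p]}$ keep each coordinate of $\mathbf Z$ independently with probability $p$, and replace the others by $\bot$. The function
$$g(p)=\frac1n\sum_iH\big(Z_i\,\big|\,\Theta,Z^{[p]}_{-i}\big)$$
takes values in $[0,\Lambda]$. By telescoping, some $p=(1-\beta)^{2l}$ with $0\le l<r^2$ satisfies
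$$g\big(p(1-\beta)^2\big)-g(p)\le\Lambda/r^2.$$
Note that $p\ge1-2/r$.

Let $W=Z^{[p]}$, let $S$ be a $\beta$-erasure of $W$, and let $\tilde S$ be a $\beta$-erasure of $S$. The averages over $i$ of $H(W_i|\Theta,W_{-i})$ and $H(W_i|\Theta,\tilde S_{-i})$ are $h(p)+pg(p)$ and $h(p)+pg(p(1-\beta)^2)$, respectively. Hence
$$\sum_i\big[H(W_i|\Theta,\tilde S_{-i})-H(W_i|\Theta,W_{-i})\big]\le n\Lambda/r^2.\tag{1}$$

*The chain and the summary.* Conditionally on $\Theta$, let
$$S_0-W_1-S_1-\cdots-W_k-S_k$$
be the Markov chain in which every $(W_j,S_j)$ and every $(W_j,S_{j-1})$ has the distribution of $(W,S)$. Given $(\Theta,W_j)$, the strings $S_{j-1}$ and $S_j$ are independent $\beta$-erasures of $W_j$. So they are twins for each value of $\Theta$.

For $i\in[n]$ and $a\in\mathcal Z\cup\{\bot\}$, define the function, depending on $\Theta$,
$$\varphi_{i,a}(s)=\Pr[W_i=a\mid\Theta,\ \tilde S_{-i}=s_{-i}].$$
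When the conditioning event has probability zero, use the uniform distribution for $a$. Let $U$ consist of $S_0$ and the tables of all $\varphi_{i,a}$ at $S_0$. It is a function of $(\Theta,S_0)$. Its length is $n^{O(D_0)}\le2^{(\log n)^{2k+2}}$ bits for large $n$.

*The summary explains the chain.* Let $\Pi_j=(U,W_1,S_1,\dots,W_j,S_j)$. The transition from $W_j$ to $S_j$ does not depend on $\Theta$. The chain rule therefore gives
$$I(\Theta;\Pi_k|U)=\sum_{j=0}^{k-1}\big[H(W_{j+1}|\Pi_j)-H(W|\Theta,S)\big].\tag{2}$$
Expanding the entropy of the erased coordinates by the chain rule, and conditioning further, gives
$$H(W|\Theta,S)\ge\beta\sum_iH(W_i|\Theta,W_{-i}).\tag{3}$$

By Lemma 6, each $N\varphi_{i,a}(S_j)$ can be estimated from $\Pi_j$ alone, with expected error at most $n^{-3}$. Clip these estimates to $[0,1]$, add $1/n$, and normalize over $a$. Call the resulting distribution $\hat p_i$.

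We have $\sum_aN\varphi_{i,a}=1$. By Markov's inequality, for each $i$, except with probability $|\Sigma|n^{-2}$,
$$\hat p_i(a)\ge\frac{N\varphi_{i,a}(S_j)}{1+2|\Sigma|/n}\quad\text{for all }a.$$
Moreover, $\hat p_i(a)\ge1/(2|\Sigma|n)$ always. The string $W_{j+1}$ agrees with $S_j$ outside the $*$ positions. Bounding entropy by cross-entropy, we get
$$\begin{aligned}H(W_{j+1}|\Pi_j)&\le\mathbb E\sum_{i:\,S_{j,i}=*}\log\frac1{\hat p_i(W_{j+1,i})}\\&\le\beta\sum_i\mathbb E\log\frac1{N\varphi_{i,W_i}(S)}+O(1)\\&\le\beta\sum_iH(W_i|\Theta,\tilde S_{-i})+O(1).\end{aligned}\tag{4}$$
In (1), (3) and (4), $W_i$ is the $i$th coordinate of $W$. The second line of (4) holds because $N\varphi_{i,a}$ ignores coordinate $i$, which is erased independently with probability $\beta$. The third line is Jensen's inequality.

Combining (1)–(4) yields
$$I(\Theta;\Pi_k|U)\le k\beta n\Lambda/r^2+O(k)=n\Lambda/r+O(1).\tag{5}$$

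*The summary forgets the noise.* For each step $j\ge1$ of the chain,
$$I(S_0;W_j|\Theta,S_j)=I(S_0;W_j|\Theta)-I(S_0;S_j|\Theta).$$
Since $I(S_0;W_{j+1}|\Theta)\le I(S_0;S_j|\Theta)$, these $k$ differences sum to at most $n\Lambda$. Choose $J\in[k]$ with
$$I(S_0;W_J|\Theta,S_J)\le n\Lambda/k.$$

Attach the chain to $(\Theta,\mathbf X,\mathbf Z)$ by identifying $W_J$ with $W$. Generate the rest of the chain from its conditional distribution given $(\Theta,W_J)$, using fresh randomness. Then $U-(\Theta,\mathbf Z)-\mathbf X$, and $S_0-(\Theta,W)-(\mathbf X,\mathbf Z,S_J)$.

The string $W$ has independent coordinates given $(\Theta,\mathbf X)$. By Lemma 1(ii),
$$\begin{aligned}\beta I(S_0;W|\Theta,\mathbf X)&\le I(S_0;W|\Theta,\mathbf X)-I(S_0;S_J|\Theta,\mathbf X)\\&=H(S_0|\Theta,\mathbf X,S_J)-H(S_0|\Theta,W)\\&\le I(S_0;W|\Theta,S_J)\le n\Lambda/k.\end{aligned}$$
Therefore
$$I(U;\mathbf Z|\Theta,\mathbf X)\le I(S_0;W|\Theta,\mathbf X)\le n\Lambda/r\le\xi n.$$

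Finally, (5) and $p\ge1-2/r$ give
$$I(\Theta;\mathbf Z|U)\le I(\Theta;W|U)+H(\mathbf Z|W)\le3n\Lambda/r+O(1),$$
which is at most $\xi n$ for large $n$. All constants depend only on $|\mathcal Z|$ and $\xi$. ∎

### C. Forgery analysis

**Theorem 3** (Converse). *For every source $P_{XYZ}$ and every $\eta>0$ there are $c,n_0$ with the following property. Let $n\ge n_0$, $L\ge2^{(\log n)^c}$, $1\le q,\lambda\le n^2$ and $0\le\epsilon<1$. Then every $(n,L,q,\epsilon,2^{-\lambda})$-MAC satisfies*
$$(q+1)\big((1-\epsilon)\lambda-2\big)\le n(C_a+\eta).$$

*Proof.* If $X$ is simulatable, Eve runs Alice's algorithm on $\hat{\mathbf X}$. Then $2^{-\lambda}\ge1-\epsilon$, and the left side is negative. So assume $C_a=C_p$. Choose $0<\xi\le1/8$ with $\omega(2\xi)+2\xi\le\eta$.

Eve requests tags for independent uniform messages $M_1,\dots,M_q$. Let $\Theta_j$ be the $j$th message and tag pair, and let $\Theta=(\Theta_1,\dots,\Theta_q)$. Then $\Theta-\mathbf X-(\mathbf Y,\mathbf Z)$.

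Theorem 2 gives a summary $U$ generated from $(\Theta,\mathbf Z)$, and a summary $V$ generated from $(\Theta,\mathbf Y)$. We use independent coins for the two. Each has at most $K=2^{(\log n)^{c_0}}$ bits, for a constant $c_0\ge2$. Put $c=c_0+1$. We describe $q+1$ attacks.

**Attack $j$, for $1\le j\le q$.** Eve generates $U$ and outputs a sample $\Theta'$ of $P_{\Theta_j|\Theta_{<j},U}$. By data processing,
$$E_j:=D(P_{\Theta_j\mathbf Y}\|P_{\Theta'\mathbf Y})\le I(\Theta_j;\mathbf Y|\Theta_{<j},U).\tag{6}$$

**Attack 0.** Eve samples $V'$ from $P_{V|\Theta,\mathbf Z}$, and outputs a sample $\Theta'$ of $P_{\Theta_1|V=V'}$. By data processing and the chain rule,
$$\begin{aligned}E_0:=D(P_{\Theta_1\mathbf Y}\|P_{\Theta'\mathbf Y})&\le D(P_{V\mathbf Y}\|P_{V'\mathbf Y})+I(\Theta_1;\mathbf Y|V)\\&\le I(V;\mathbf Y|\Theta,\mathbf Z)+\xi n.\end{aligned}\tag{7}$$

*Every attack produces a new message.* Let $M'$ be the message in $\Theta'$, and consider attack $j\ge1$. For $i<j$, the pair $(M',M_i)$ is distributed as $(M_j,M_i)$, so $\Pr[M'=M_i]=2^{-L}$. For $i\ge j$, the message $M_i$ is independent of $\Theta_{<j}$. Summing over the values of $U$ then gives $\Pr[M'=M_i]\le2^{K-L}$. Summing over the values of $V'$ gives the same bound in attack 0.

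So $M'$ is old with probability at most $q2^{K-L}$, which is at most $2^{-\lambda}$ for large $n$. By unforgeability, Bob accepts $\Theta'$ with probability at most $2^{1-\lambda}$. He accepts each honest pair with probability at least $1-\epsilon$. Lemma 1(i) gives
$$E_j\ge(1-\epsilon)\lambda-2\qquad(0\le j\le q).\tag{8}$$

*Adding the attacks.* From the way $U$ and $V$ are generated,
$$\begin{aligned}I(V;\mathbf Y|\Theta,\mathbf Z)&=H(V|\Theta,\mathbf Z)-H(V|\Theta,\mathbf Y)\\&=H(V|\Theta,U,\mathbf Z)-H(V|\Theta,U,\mathbf Y)\\&=I(V;\mathbf Y|\Theta,U)-I(V;\mathbf Z|\Theta,U).\end{aligned}$$
The bounds (6) sum to $I(\Theta;\mathbf Y|U)$. Adding (7) and using $I(\Theta;\mathbf Z|U)\le\xi n$, we obtain
$$\sum_{j=0}^qE_j\le I(\Theta,V;\mathbf Y|U)-I(\Theta,V;\mathbf Z|U)+2\xi n.\tag{9}$$

The summaries reveal little about the noise:
$$\begin{aligned}I(\Theta,V,U;\mathbf Y,\mathbf Z|\mathbf X)&=H(U,V|\Theta,\mathbf X)-H(U|\Theta,\mathbf Z)-H(V|\Theta,\mathbf Y)\\&\le I(U;\mathbf Z|\Theta,\mathbf X)+I(V;\mathbf Y|\Theta,\mathbf X)\le2\xi n.\end{aligned}$$
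Lemma 4 with $A=(\Theta,V)$ now bounds (9) by $n(C_p+\eta)$. Together with (8), this proves the theorem. ∎

**Corollary 1** (Capacity). *Let $L(n)$ be long with $\log L=o(n)$, and let $\lambda\to\infty$ with $\lambda=o(n)$. The largest $q$ for which an $(n,L,q,2^{-\lambda},2^{-\lambda})$-MAC exists, taken as zero if there is none, is $(C_a+o(1))\,n/\lambda$.*

*Proof.* Apply Theorems 1 and 3 and let $\eta\to0$. Values $q>n^2$ are excluded because such a MAC is also a MAC for $n^2$ messages. ∎

**Corollary 2** (One-time MACs). *The following are equivalent.*

*(i) $C_a>0$.*

*(ii) For some $\gamma>0$, an $(n,\lceil2^{\gamma n}\rceil,1,2^{-\gamma n},2^{-\gamma n})$-MAC exists for all large $n$.*

*(iii) For some long $L(n)$ and constants $\epsilon<1$ and $\gamma>0$, an $(n,L,1,\epsilon,2^{-\gamma n})$-MAC exists for infinitely many $n$.*

*Proof.* Theorem 1 shows that (i) implies (ii), and (ii) clearly implies (iii). Under (iii), Theorem 3 gives $C_a\ge2(1-\epsilon)\gamma$. ∎

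### D. Comparison with other bounds

Maurer's argument [12], with $\mathbf Z$ as side information, bounds $(q+1)\lambda$ by about $nI(X;Y|Z)$ for small $\epsilon$. It does not use the message length, and the bound is symmetric in Alice and Bob.

Consider the *erasure source* with parameters $0<\rho\le1$ and $0\le\sigma<1$. Here $X$ is uniform on $\{\pm1\}$. Bob sees $Y=X$ with probability $\rho$, and Eve independently sees $Z=X$ with probability $\sigma$. Otherwise they see $0$.

For this source $X$ is not simulatable, and $I(A;Y|B)-I(A;Z|B)=(\rho-\sigma)I(A;X|B)$. So
$$C_a=\max\{\rho-\sigma,0\},\qquad I(X;Y|Z)=\rho(1-\sigma).$$
For $\rho=\sigma=1/2$, the earlier method allows $n/4$ bits of total security, whereas Theorem 3 allows only $o(n)$ for long messages.

## V. A one-time MAC without key agreement

The length condition in Theorem 3 cannot be replaced by any polynomial. This follows from the next theorem with $\rho\le\sigma$, where $C_a=0$.

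**Theorem 4** (Polynomial lengths). *For every erasure source with $\rho>0$ and $\sigma<1$, and every integer $D\ge1$, there is $\gamma>0$ such that an $(n,n^D,1,2^{-\gamma n},2^{-\gamma n})$-MAC exists for all large $n$.*

Since $D$ is arbitrary, it suffices to use $dn$ samples, where $d$ is a large constant depending on $D$ and $\sigma$. Write them as $d$ blocks $\mathbf x=(x^1,\dots,x^d)$ of length $n$. For $G\in(\mathbb R^n)^{\otimes d}$, put
$$H_G(\mathbf x)=n^{-d/2}\langle G,x^1\otimes\cdots\otimes x^d\rangle.$$
Let $a=\sqrt n/d^3$ and $K=\lceil e^{0.55a^2}\rceil$.

**Construction 2.** There is a public tensor $G_{m,t}$ for each $m\in\{0,1\}^{n^D}$ and $t\in[K]$. Write $H_{m,t}$ for its polynomial. Alice's tag for $m$ is the least $t$ with $H_{m,t}(\mathbf x)\ge a$. Bob accepts $(m,t)$ if $H_{m,t}(\mathbf y)\ge0.95\rho^da$.

*Proof of Theorem 4.* Let $s=(1+\sigma)/2<1$. Call $\mathbf z$ *typical* if $\|z^j\|^2\le sn$ for every block. This fails with probability $e^{-\Omega(n)}$.

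Let $P_j$ be the projection onto the erased coordinates of $z^j$. Given $\mathbf Z=\mathbf z$, the unit vector $n^{-d/2}X^1\otimes\cdots\otimes X^d$ has covariance $\sum_{\emptyset\ne J\subseteq[d]}\Gamma_J$. Here $\Gamma_J$ is the tensor product with factors $P_j/n$ for $j\in J$, and $z^j(z^j)^{\mathsf T}/n$ for $j\notin J$. These matrices have mutually orthogonal ranges.

Let $\Gamma^{\rm lo}$ be the sum of the terms with $|J|\le D$, and $\Gamma^{\rm hi}$ the sum of the others. For typical $\mathbf z$,
$$\operatorname{tr}\Gamma^{\rm lo}\le d^Ds^{d-D},\quad\|\Gamma^{\rm lo}\|\le s^{d-D}/n,\quad\operatorname{tr}\Gamma^{\rm hi}\le1,\quad\|\Gamma^{\rm hi}\|\le n^{-D-1}.$$
Write $\|G\|_\Gamma=\sqrt{G^{\mathsf T}\Gamma G}$. For a standard Gaussian $G$, Gaussian concentration [2] gives
$$\Pr\big[\|G\|_\Gamma>\sqrt{\operatorname{tr}\Gamma}+u\big]\le e^{-u^2/(2\|\Gamma\|)}.\tag{10}$$

*Choosing the tensors.* Call $G$ *good* if

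(a) $|\langle G,u^1\otimes\cdots\otimes u^d\rangle|\le2d\sqrt n$ for all unit vectors $u^1,\dots,u^d$, and

(b) $\|G\|_{\Gamma^{\rm lo}}\le0.01$ for all typical $\mathbf z$.

The Sudakov–Fernique comparison with $\sum_j\langle g^j,u^j\rangle$, for independent standard Gaussian vectors $g^j$, bounds the expected supremum in (a) by $d\sqrt n$. So (a) fails with probability at most $e^{-d^2n/2}$. For (b), use (10) with $u=0.005$ and a union bound over at most $3^{dn}$ strings. For large $d$, a standard Gaussian tensor is therefore good with probability at least $1-e^{-n}$.

Draw the $G_{m,t}$ independently from the Gaussian distribution conditioned on being good. With probability tending to one,

(c) for all $m$ and $\mathbf x\in\{\pm1\}^{dn}$, some $t$ has $H_{m,t}(\mathbf x)\ge a$, and

(d) $\|G_{m,t}+G_{m',t'}\|_{\Gamma^{\rm hi}}\le1.43$ for all $(m,t)\ne(m',t')$ and all typical $\mathbf z$.

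For (c), each $t$ succeeds with probability at least $\Pr[\mathcal N(0,1)\ge a]-e^{-n}\ge e^{-0.51a^2}$. So a given $(m,\mathbf x)$ fails with probability at most $\exp(-e^{0.04a^2})$. For (d), the bound (10) shows that each case fails with probability $e^{-\Omega(n^{D+1})}$, since the conditioning costs at most a factor of 4. Both union bounds have $e^{O(n^D)}$ terms. Fix tensors satisfying (a)–(d).

*Correctness.* Fix $\mathbf x$ and a good $G$, and reveal $\mathbf Y$ one block at a time. The Doob martingale of $H_G(\mathbf Y)$ starts at $\rho^dH_G(\mathbf x)$. By (a), its $j$th increment is a linear form in $Y^j-\rho x^j$ whose coefficient vector has norm at most $2d$. Hoeffding's lemma gives
$$\Pr\big[|H_G(\mathbf Y)-\rho^dH_G(\mathbf x)|>0.05\rho^da\ \big|\ \mathbf X=\mathbf x\big]\le2e^{-(0.05\rho^da)^2/(8d^3)}=e^{-\Omega(n)}.\tag{11}$$
With (c), this proves correctness.

*Unforgeability.* We may assume that Eve is deterministic and makes one query. Her output $(m',t')$ is independent of $\mathbf Y$ given $\mathbf X$. By (11), it suffices to bound the probability that $H_{m',t'}(\mathbf X)\ge0.9a$.

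Condition on a typical $\mathbf z$, which determines her query $m$. Each possible tag $t$ determines her output, and we need only consider $m'\ne m$. Fix $t$ and let $F=H_{m,t}+H_{m',t'}$. If Alice sends $t$ and $H_{m',t'}(\mathbf X)\ge0.9a$, then $F(\mathbf X)\ge1.9a$. We bound the probability of this last event without conditioning on the tag.

By (a), $|F(\mathbf z)|\le4ds^{d/2}\sqrt n\le0.05a$ for large $d$. By (b) and (d), $\mathrm{Var}\,F(\mathbf X)\le1.45^2$. Revealing $\mathbf X$ block by block gives
$$F(\mathbf X)-F(\mathbf z)=\sum_j\langle X^j-z^j,v_j\rangle,$$
where $v_j$ is the coefficient vector of $F(X^1,\dots,X^{j-1},\,\cdot\,,z^{j+1},\dots,z^d)$.

Let $f=(\sum_j\|P_jv_j\|^2)^{1/2}$. Then $\mathbb Ef^2=\mathrm{Var}\,F(\mathbf X)$, so $\mathbb Ef\le1.45$. As a function on $[-1,1]^{dn}$, $f$ is convex in each coordinate. By (a), changing one block by a vector $u$ changes each $v_j$ by at most $4d\|u\|/\sqrt n$. Hence $f$ is $4d^2/\sqrt n$-Lipschitz.

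A separately convex 1-Lipschitz function of independent $[0,1]$-valued RVs exceeds its mean by $u>0$ with probability at most $e^{-u^2/2}$ [2, Theorem 6.10]. After rescaling, this gives for large $d$
$$\Pr[f>1.5]\le e^{-n/(51200d^4)}\le e^{-a^2}.$$

The erased coordinates of $\mathbf X$ are independent uniform signs. Conditioning on the blocks in turn, we get for every real $u$
$$\mathbb E\exp\big(u(F(\mathbf X)-F(\mathbf z))-u^2f^2/2\big)\le1.$$
Markov's inequality then gives
$$\Pr[F(\mathbf X)\ge1.9a,\ f\le1.5]\le e^{-(1.85a)^2/4.5}\le e^{-0.76a^2}.$$
Summing over the $K$ tags leaves $K(e^{-0.76a^2}+e^{-a^2})=e^{-\Omega(n)}$. ∎

## VI. Concluding remarks

For long messages of subexponential length, and a security parameter that is unbounded and $o(n)$, the samples of a finite memoryless source are worth $nC_a+o(n)$ bits of authentication key. For polynomial lengths they can be worth $\Omega(n)$ bits even when $C_a=0$.

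Three questions remain open. We do not know whether Theorem 3 holds for all superpolynomial lengths; the quasi-polynomial threshold comes from Lemma 6. For one-time MACs with long messages and vanishing $\epsilon$, we bound the forging exponent by $C_a/2$, but do not determine it when $C_a>0$. Finally, for $L=2^{\Theta(n)}$, Construction 1 pays a term linear in $\log L$ that our converse does not capture.

## Appendix: The MAC of Maurer [11]

We recall a version of this MAC and prove Lemma 3.

The distributions of $(\hat X,Y)$ that Eve can produce form a compact convex set that does not contain $P_{XY}$. By separation, there are $f:\mathcal X\times\mathcal Y\to[0,1]$ and $\Delta>0$ such that
$$\mathbb Ef(X,Y)=\bar b+5\Delta,$$
where $b(z)=\max_x\mathbb E[f(x,Y)|Z=z]$ and $\bar b=\mathbb Eb(Z)$.

Let $g=\lceil2/\Delta\rceil$, and form $N=\lfloor n/g\rfloor$ groups of $g$ positions. For small $\kappa$, the Gilbert–Varshamov bound gives a $g$-ary code of length $N$ with $2^{\lfloor\kappa n\rfloor}$ words, any two of which agree in at most $\Delta N$ places. A message $m$ thus selects a set $I_m$ with one position from each group. Its tag is $(x_i)_{i\in I_m}$. Bob accepts $(m,t)$ if
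$$\sum_{i\in I_m}f(t_i,y_i)\ge N(\bar b+4\Delta).$$
Correctness follows from Hoeffding's inequality.

For small $\kappa$, Hoeffding's inequality and a union bound show that, except with probability $2^{-\Omega(n)}$, every $m'$ satisfies $\sum_{i\in I_{m'}}b(Z_i)\le N(\bar b+\Delta)$. Assume this, and suppose Eve queries $m$ and outputs $m'\ne m$.

The positions in $I_m\cap I_{m'}$ contribute at most $\Delta N$ to Bob's sum. Given Eve's view, the other terms are independent, and their means add up to at most $N(\bar b+\Delta)$. Acceptance therefore requires a deviation of $2\Delta N$, which has probability $2^{-\Omega(n)}$. Decreasing $\kappa$ if necessary completes the proof. ∎
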